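\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\NRM}[1]{\|#1\|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\overset{\text{w}}{\underset{n\to\infty}{\longrightarrow}}}
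\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{The limit laws for the singular values of\\ random Markov matrices with i.i.d.\ weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\bM$ be the $n\times n$ Markov matrix obtained by normalizing the rows of an array of i.i.d.\ copies of a fixed non--negative, non--constant random variable $X$. For exponential weights this is the Dirichlet Markov Ensemble, for which Chafa\"\i\ proved a quarter--circle law. We determine all the laws of $X$ for which a theorem of this kind holds, and all the limits. The empirical distribution of the singular values of $\bM$ converges, after some deterministic scaling, to a probability distribution other than $\delta_0$ if and only if $X$ is in the domain of attraction of a stable law of index $\alpha\in(0,2]$ or has a slowly varying tail ($\alpha=0$). Up to dilation there is one limit for each $\alpha$, and it is the quarter--circle distribution exactly when $\alpha=2$. For all these weights we also prove that the empirical distribution of the eigenvalues converges almost surely under the same scaling, with no density assumption.
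\end{abstract}

{\footnotesize \textbf{AMS 2020 Mathematics Subject Classification:} 60B20; 15B51; 60E07; 60F15.}

\section{Introduction}

A simple way to draw a finite Markov chain at random is to put i.i.d.\ weights on the arcs of the complete oriented graph, and to let the chain choose each arc in proportion to its weight. With exponential weights, the transition matrix is uniform on the polytope of Markov matrices. This is the Dirichlet Markov Ensemble of Chafa\"\i\ \cite{C}, whose main theorem says that the singular values, multiplied by $\sqrt n$, follow asymptotically the quarter--circle distribution. Which weights share this behavior, and what else can happen? This paper answers both questions for an arbitrary fixed law of the weights.

Let $X$ be a non--negative random variable which is not almost surely constant and whose law does not depend on $n$. Let $(X_{i,j})_{i,j\geq1}$ be i.i.d.\ copies of $X$. We set $\bX=(X_{i,j})_{1\leq i,j\leq n}$ and
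\begin{equation}\label{eq:M}
\bM_{i,j}=\frac{X_{i,j}}{S_i}\quad\text{where}\quad S_i=X_{i,1}+\cdots+X_{i,n},
\end{equation}
with $\bM_{i,j}=1/n$ if $S_i=0$. For an $n\times n$ matrix $\bA$ with singular values $s_1(\bA)\geq\cdots\geq s_n(\bA)$ and eigenvalues $\lambda_1(\bA),\ldots,\lambda_n(\bA)$, we write
$$
\nu_\bA=\frac1n\sum_{k=1}^n\delta_{s_k(\bA)}
\quad\text{and}\quad
\mu_\bA=\frac1n\sum_{k=1}^n\delta_{\lambda_k(\bA)}.
$$
The image of a law $\nu$ by $s\mapsto\sigma s$, with $\sigma>0$, is denoted $\sigma\cdot\nu$ and called a \emph{dilation} of $\nu$. The quarter--circle distribution $\cQ_1$ has density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$, and $\cQ_\sigma=\sigma\cdot\cQ_1$.

\subsubsection*{Weights and scales}

Consider the following conditions.
\begin{itemize}
\item $(R_\alpha)$, for $0\leq\alpha<2$: $\dP(|X|>x)$ varies regularly at infinity with index $-\alpha$.
\item $(R_2)$: $\dE[X^2;|X|\leq x]$ varies slowly at infinity.
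\end{itemize}
For $X\geq0$ and $\alpha>0$, condition $(R_\alpha)$ describes the domain of attraction of the $\alpha$--stable law, and $(R_2)$ contains all the laws of finite variance. For $\alpha>0$ we choose $c_n\to\infty$ such that
$$
\begin{cases}
n\dP(|X|>c_n)\to1&\text{if }\alpha<2,\\
c_n^2=n\mathrm{Var}(X)&\text{if }\dE[X^2]<\infty,\\
c_n^2\sim n\dE[X^2;|X|\leq c_n]&\text{if }\alpha=2\text{ and }\dE[X^2]=\infty.
\end{cases}
$$
If $\alpha\geq1$ then $\dE[X;X\leq x]$ varies slowly, and we choose $b_n\to\infty$ such that $b_n\sim n\dE[X;X\leq b_n]$. When the mean is finite one can take $b_n=n\dE[X]$. Finally we set
$$
a_n=b_n/c_n\quad\text{if }\alpha\geq1,\qquad a_n=1\quad\text{if }\alpha<1.
$$
For the Dirichlet Markov Ensemble, $\alpha=2$ and $a_n=\sqrt n$.

\subsubsection*{Asymptotic behavior of the singular values}

The theorem of \cite{C} has been extended in two ways. Bordenave, Caputo, and Chafa\"\i\ \cite[th.~1.1]{BCC} obtained the quarter--circle law for all weights of finite variance. With Piras \cite[th.~1.1]{BCCP}, they found another limit when $x^\alpha\dP(X\geq x)$ tends to a positive constant for some $\alpha\in(0,1)$. These are sufficient conditions. Our main result gives a necessary and sufficient one, together with the list of all the limits.

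\begin{thm}[Classification of the limits]\label{th:main}
There exist probability distributions $(\cS_\alpha)_{0\leq\alpha\leq2}$ on $[0,\infty)$, described in table \ref{ta:laws}, none of which is a dilation of another, such that the following holds for every non--constant $X\geq0$ and $\bM$ as in \eqref{eq:M}.
\begin{enumerate}
\item[(i)] If $X$ satisfies $(R_\alpha)$, then $\dP\big(\nu_{a_n\bM}\wto\cS_\alpha\big)=1$.
\item[(ii)] Conversely, suppose that $\nu_{a'_n\bM}$ converges weakly (almost surely, in probability, or in expectation) to a deterministic probability distribution $\nu\neq\delta_0$ on $[0,\infty)$, for some real numbers $a'_n>0$. Then $X$ satisfies $(R_\alpha)$ for some $\alpha\in[0,2]$, the ratio $a_n'/a_n$ tends to some $\sigma\in(0,\infty)$, and $\nu=\sigma\cdot\cS_\alpha$.
\end{enumerate}
\end{thm}

\begin{cor}[Domain of the quarter--circle law]\label{co:main}
There exist $a'_n>0$ such that $\nu_{a'_n\bM}$ tends almost surely to $\cQ_1$ if and only if $X$ is in the domain of attraction of the Gaussian law.
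\end{cor}

\begin{table}[ht]
\begin{center}
{\footnotesize
\begin{tabular}{c|c|l}
\textbf{Index}&\textbf{Scale $a_n$}&\textbf{Limit $\cS_\alpha$}\\ \hline
$\alpha=2$&$b_n/c_n$&quarter--circle distribution $\cQ_1$\\[3pt]
$1\leq\alpha<2$&$b_n/c_n$&law $\cH_\alpha$ of theorem \ref{th:iid}, with $\cH_\alpha((x,\infty))\sim x^{-\alpha}$\\[3pt]
$0<\alpha<1$&$1$&moments \eqref{eq:moments} with Poisson--Dirichlet weights; second moment $1-\alpha$\\[3pt]
$\alpha=0$&$1$&law of the square root of a Poisson variable of mean $1$
\end{tabular}}
\caption{The possible limits for the singular values, up to dilation.}
\label{ta:laws}
\end{center}
\end{table}

The main point is part (ii), in which nothing is assumed on the scale, on the form of the limit, or on the moments of $X$. It shows for instance that for the Saint Petersburg weights, $\dP(X=2^k)=2^{-k}$ for $k\geq1$, no scaling produces a non--trivial limit. The cases of part (i) not covered by \cite{BCC,BCCP} agree with what one expects from the reversible model \cite{BCCrev}, which has the same transition at $\alpha=1$. Theorem \ref{th:main} is proved in section \ref{se:main}, and corollary \ref{co:main} is its case $\alpha=2$.

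\subsubsection*{Matrices with i.i.d.\ entries}

One half of the converse reduces to the same question for the matrix $\bX$ itself.

\begin{thm}[Matrices with i.i.d.\ entries]\label{th:iid}
Let $X$ be a non--constant real random variable, of arbitrary sign. If $\dE\nu_{\bX/c'_n}$ converges weakly to a probability distribution other than $\delta_0$ for some $c'_n>0$, then $X$ satisfies $(R_\alpha)$ for some $\alpha\in(0,2]$. Conversely, under this condition, $\nu_{\bX/c_n}$ tends almost surely to a law $\cH_\alpha$ which depends only on $\alpha$. We have $\cH_2=\cQ_1$, and $\cH_\alpha((x,\infty))\sim x^{-\alpha}$ as $x\to\infty$ if $\alpha<2$.
\end{thm}

The heavy--tailed limits and their tails are due to Ben Arous and Guionnet \cite{BG} and to Belinschi, Dembo, and Guionnet \cite{BDG}, see also \cite{BCCiid}. Only the necessity of $(R_\alpha)$ is claimed as new. Section \ref{se:iid} contains the proof.

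\subsubsection*{Eigenvalues}

The circular law for the Dirichlet Markov Ensemble was conjectured in \cite{C}. It was proved in \cite{BCC} for weights with finite variance and bounded density, and the authors expected the density to be unnecessary. For $0<\alpha<1$, convergence of $\mu_\bM$ is proved in \cite[th.~1.2]{BCCP} for an asymptotically exact power tail and a bounded density, and the case $1<\alpha<2$ is conjectured in \cite[eq.~(1.11)]{BCCP}. It turns out that the eigenvalues converge whenever the singular values have a non--trivial limit.

\begin{thm}[Eigenvalues]\label{th:eig}
There exist probability distributions $(\cE_\alpha)_{0\leq\alpha\leq2}$ on $\dC$ such that for every non--constant $X\geq0$ satisfying $(R_\alpha)$,
$$
\dP\Big(\mu_{a_n\bM}\wto\cE_\alpha\Big)=1.
$$
The law $\cE_2$ is uniform on the unit disc, and $\cE_0=\delta_0$. For $1\leq\alpha<2$, $\cE_\alpha$ is the limit found in \cite[th.~1.2]{BCCiid} for i.i.d.\ entries, and for $0<\alpha<1$ it is the limit found in \cite{BCCP}.
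\end{thm}

This complement is proved in section \ref{se:eig} and is not used elsewhere.

\subsubsection*{Related models and method}

Subsequential limits are described in section \ref{se:structure} by a sum over trees. This tool is close to the moment methods of Zakharevich \cite{Z} for heavy--tailed entries, of Benaych-Georges and Cabanal-Duvillard \cite{BC} for exchangeable vectors, and of Heiny and Yao \cite{HY} for rows normalized in Euclidean norm. For the latter model, the Poisson law appears in \cite{HY} as $\alpha\to0$, the fourth moment is used in \cite{HM} to detect the Marchenko--Pastur law, and the eigenvalues are studied in \cite{HL}.

The difficulty in the converse is that the limit of the singular values does not in general determine the behavior of a row: we give an example at the end of section \ref{se:structure}. We therefore compare the dimensions $n$ and $\lfloor tn\rfloor$, which must give the same limit up to dilation, and let $t\to0$. For $\bX$, the large entries then become isolated, so that their intensity can be read from the singular values. For $\bM$ there is a second regime, in which a few transitions carry a positive part of each row. There we recover the unknown scale from the growth of the moments of the limit, and we conclude with a theorem of Fuchs, Joffe, and Teugels \cite{FJT}.

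\section{Structure of the subsequential limits}
\label{se:structure}

Let $N_\bA(x)$ be the number of singular values of $\bA$ larger than $x$, and let $\NRM{\cdot}_{\mathrm{HS}}$ be the Hilbert--Schmidt norm. We use freely the classical inequalities
\begin{gather*}
|N_\bA(x)-N_\bB(x)|\leq\mathrm{rank}(\bA-\bB),\qquad
N_\bA(x)\leq x^{-2}\NRM{\bA}_{\mathrm{HS}}^2,\\
N_{\bA+\bB}(x+y)\leq N_\bA(x)+N_\bB(y).
\end{gather*}
If $\bA$ has independent rows, the first one and the bounded differences inequality give
\begin{equation}\label{eq:conc}
\dP(|N_\bA(x)-\dE N_\bA(x)|\geq nt)\leq2e^{-2nt^2}.
\end{equation}
By the Borel--Cantelli lemma, the three modes of convergence in theorem \ref{th:main} are thus equivalent, and it suffices to study $\dE\nu_\bA$. We also use the \emph{convergence of types}: if $\nu_n\to\nu\neq\delta_0$ and $\sigma_n\cdot\nu_n\to\nu'\neq\delta_0$, then $\sigma_n$ tends to some $\sigma\in(0,\infty)$ and $\nu'=\sigma\cdot\nu$. We refer to \cite{BGT} for the theorems of Karamata, Potter, and Fisher--Tippett--Gnedenko.

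\subsubsection*{The shape of a row}

Let $\Theta$ be the set of sequences $\theta=(r,x_1,x_2,\ldots)$ with $x_1\geq x_2\geq\cdots\geq0$ and $\sum_jx_j\leq r<\infty$, with the product topology. The sets $\{r\leq K\}$ are compact. The \emph{shape} $\theta(y)\in\Theta$ of $y\in\dR^n$ consists of $\NRM{y}_2^2$, followed by the $y_j^2$ in decreasing order, and then by zeros. The square root of each coordinate of $\theta(y)$ is a $1$--Lipschitz function of $y$. We write $y^\circ$ for the vector $y$ minus the mean of its coordinates.

Every $\theta\in\Theta$ is the limit of $\theta(y^\circ)$ as $n\to\infty$ for the following $y\in\dR^n$. Its first $l=\lfloor\sqrt n\rfloor$ coordinates are $\sqrt{x_1},\ldots,\sqrt{x_l}$, and the others have alternating signs and a common modulus such that $\NRM{y}_2^2=r$. Indeed $\NRM{y-y^\circ}_2^2\leq4lr/n$. By taking $\theta$ random and shuffling the coordinates of $y^\circ$, we see that every law on $\Theta$ is a limit of laws of shapes of exchangeable vectors with zero sum.

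The functions $p_1=r$ and $p_k=\sum_jx_j^k$, $k\geq2$, are continuous on $\Theta$ because $x_j\leq r/j$. For positive integers $\mathbf k=(k_1,\ldots,k_d)$, inclusion--exclusion gives
$$
\sum_{j_1,\ldots,j_d\text{ distinct}}y_{j_1}^{2k_1}\cdots y_{j_d}^{2k_d}=F_{\mathbf k}(\theta(y)),
$$
where $F_{\mathbf k}$ is a polynomial in $p_1,p_2,\ldots$ which does not depend on $n$. By density, $F_{\mathbf k}\geq0$ on $\Theta$.

Let $\rho,\rho'$ be partitions of $\{1,\ldots,k\}$, and let $\rho(l)$ be the block of $\rho$ containing $l$. The closed walk $\rho(1),\rho'(1),\rho(2),\ldots,\rho(k),\rho'(k),\rho(1)$ draws a bipartite graph between the blocks of $\rho$ and those of $\rho'$. Let $\cT_k$ be the set of pairs $(\rho,\rho')$ for which this graph is a tree. Each edge is then crossed an even number of times. For $\beta\in\rho$, let $\mathbf k(\beta)$ list the halves of these numbers over the edges at $\beta$. Finally, set $M_k(\nu)=\int s^{2k}\,d\nu(s)$.

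\begin{lem}[From rows to singular values]\label{le:rows}
To every law $\pi$ on $\Theta$ and every $z\in\dC$ corresponds a law $\cL_z(\pi)$ on $[0,\infty)$ with the following properties, where $\cL=\cL_0$. Let $\bA$ be real $n\times n$ matrices whose rows are i.i.d.\ copies of an exchangeable vector $Y$, let $\pi_n$ be the law of $\theta(Y^\circ)$, and let $n\to\infty$, possibly along a subsequence.
\begin{enumerate}
\item[(a)] If $\pi_n\to\pi$, then $\dE\nu_{\bA-z\bI}\to\cL_z(\pi)$.
\item[(b)] If $(\dE\nu_\bA)$ is tight, then $(\pi_n)$ is tight.
\item[(c)] The map $\cL$ is continuous, and multiplying $\theta$ by $\sigma^2$ dilates $\cL(\pi)$ by $\sigma$. Moreover, in $[0,\infty]$ and with $0\cdot\infty=0$,
\begin{equation}\label{eq:moments}
M_k(\cL(\pi))=\sum_{(\rho,\rho')\in\cT_k}\ \prod_{\beta\in\rho}\int F_{\mathbf k(\beta)}\,d\pi.
\end{equation}
In particular $M_1(\cL(\pi))=\int r\,d\pi$.
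\item[(d)] $\cL(\pi)=\cQ_\sigma$ if and only if $\pi$ is the Dirac mass at $(\sigma^2,0,0,\ldots)$.
\end{enumerate}
\end{lem}

\begin{proof}
Centering all the rows is a rank one perturbation, so we assume $Y=Y^\circ$.

(a) Suppose first that $\NRM{Y}_2^2\leq K$. For positive integers $m_1,\ldots,m_d$,
$$
n(n-1)\cdots(n-d+1)\,\dE[Y_1^{m_1}\cdots Y_d^{m_d}]
=\dE\sum_{j_1,\ldots,j_d\text{ distinct}}Y_{j_1}^{m_1}\cdots Y_{j_d}^{m_d}.
$$
The last sum is a fixed polynomial in the power sums $\sum_jY_j^m$. These vanish for $m=1$ and are bounded by $K^{m/2}$ for $m\geq2$. The right hand side is therefore bounded, and it tends to $\int F_{\mathbf k}\,d\pi$ if $m_l=2k_l$ for all $l$.

Expand the expected normalized trace of a word in $\bA$ and $\bA^\top$ over closed walks. A class of isomorphic walks which visit $v$ indices and use $e$ distinct entries contributes $O(n^{v-1-e})$. The multigraph formed by these entries is connected, so $v\leq e+1$. In the case of equality it is a tree, and every entry is used an even number of times. The expected normalized trace thus has a limit which depends only on $\pi$. For $(\bA\bA^\top)^k$, sorting the walks by the partitions induced by the row and column indices gives the right hand side of \eqref{eq:moments}, which is at most $k^{2k}K^k$. Since $s_j(\bA-z\bI)\leq s_j(\bA)+|z|$, the limit of $M_k(\dE\nu_{\bA-z\bI})$ is at most $(k\sqrt K+|z|)^{2k}$. Carleman's condition holds, and (a) follows for bounded rows.

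In general, take $K$ with $\pi(r=K)=0$ and replace by $0$ the rows of squared norm larger than $K$. The limiting shape has now the law $\pi^K$ of $\theta\mathbf1_{\{r\leq K\}}$, and $\dE\nu_{\bA-z\bI}$ has moved by at most $\pi_n(r>K)$ in Kolmogorov distance. Letting $K\to\infty$ gives (a), with $\cL_z(\pi)=\lim_K\cL_z(\pi^K)$.

(c) Removing rows decreases the singular values, so $\cL(\pi)$ dominates each $\cL(\pi^K)$ stochastically. Formula \eqref{eq:moments} follows from the bounded case by Fatou's lemma and monotone convergence. Every $\pi$ is a limit of admissible $\pi_n$, so (a) gives the scaling property and, by a diagonal argument, the continuity.

(b) An exchangeable unit row vector $U$ with zero sum satisfies
\begin{equation}\label{eq:cov}
\dE[\langle y,U\rangle\langle U,y'\rangle]=\frac{\langle y,y'\rangle}{n-1}
\quad\text{for all $y,y'$ with zero sum.}
\end{equation}
Condition on the norms of the rows. Let $\bU$ consist of the $m$ rows of squared norm larger than $K$, each divided by its norm. Then $\Tr(\bU\bU^\top)=m$, and $\dE\Tr((\bU\bU^\top)^2)\leq2m$ by \eqref{eq:cov}. The eigenvalues of $\bU\bU^\top$ larger than $1/2$ add up to at least $m/2$. By the Cauchy--Schwarz inequality, their expected number is at least $m/8$. Hence $\pi_n(r>K)\leq8\,\dE\nu_\bA((\sqrt{K/2},\infty))$.

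(d) We may take $\sigma=1$. If $\pi$ is the Dirac mass, apply (a) to a Gaussian matrix and use the Marchenko--Pastur theorem. Conversely, let $\cL(\pi)=\cQ_1$, so that $M_1=1$, $M_2=2$, and $M_4=14$. Formula \eqref{eq:moments} gives $M_2=\int r^2d\pi+(\int r\,d\pi)^2$, and thus $r=1$ almost surely. We can then approximate $\pi$ with i.i.d.\ unit rows $U_\beta$ of zero sum. The terms of \eqref{eq:moments} with a given $\rho$ add up to the limit of
$$
n^{|\rho|-1}\,\dE\big[\langle U_{\rho(1)},U_{\rho(2)}\rangle\cdots\langle U_{\rho(k)},U_{\rho(1)}\rangle\big].
$$
A non--crossing partition with at least two blocks has a block which is an interval. By \eqref{eq:cov}, integrating the corresponding row removes this block and produces a factor $1/(n-1)$. Each non--crossing partition therefore contributes $1$. For $k=4$ there are $14$ of them. The only other partition is $\{\{1,3\},\{2,4\}\}$, which gives a tree only when $\rho'$ has one block. Thus $M_4=14+(\int p_2\,d\pi)^2$, and $x_1=0$ almost surely.
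\end{proof}

\subsubsection*{Sums of non--negative variables}

We need two classical facts. For the first, see \cite[sec.~VII.7]{F} and \cite{O}.

\begin{lem}[Relative stability]\label{le:stab}
For i.i.d.\ $Z_j\geq0$ which are not almost surely zero, the following are equivalent: $\dE[Z_1;Z_1\leq x]$ varies slowly; $\max_{j\leq n}Z_j/\sum_{j\leq n}Z_j\to0$ in probability; $\sum_{j\leq n}Z_j/b_n\to1$ in probability for some constants $b_n$. One can then take any $b_n\to\infty$ such that $b_n\sim n\dE[Z_1;Z_1\leq b_n]$.
\end{lem}

\begin{lem}[Triangular arrays]\label{le:array}
Let $Z_n\geq0$ be random variables. Suppose that for some $K,c>0$ and all large $n$, the sum of $n$ independent copies of $Z_n$ is at most $K$ with probability at least $c$. Then, along a subsequence,
$$
n\min(x,1)\,\dP(Z_n\in dx)\longrightarrow d\,\delta_0+\min(x,1)\,\Pi(dx)
$$
weakly as finite measures on $[0,\infty]$, where $d\geq0$ and $\Pi$ is a measure on $(0,\infty]$. Along this subsequence and for $0<t\leq1$, the sum and the ranked values of $\lfloor tn\rfloor$ independent copies of $Z_n$ converge jointly in law to
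$$
\theta_t=\Big(td+\sum_j\xi_j,\ \xi_1,\ \xi_2,\ldots\Big),
$$
where $\xi_1\geq\xi_2\geq\cdots$ are the points of a Poisson process of intensity $t\Pi$, completed by zeros. We have $\dP(\sum_j\xi_j<\eps)>0$ for all $\eps>0$, and $\theta_t/t\to(d,0,0,\ldots)$ in probability as $t\to0$.
\end{lem}

\begin{proof}
The masses are bounded since $ce^{-K}\leq(\dE e^{-Z_n})^n\leq\exp(-\frac n2\dE\min(Z_n,1))$. If $\delta$ is not an atom of $\Pi$, the terms larger than $\delta$ converge to a Poisson process. The sum of the others has a mean tending to $t(d+\int_{(0,\delta]}x\,d\Pi)$, and a variance at most $\delta$ times its mean. Letting $\delta\to0$ gives the convergence. For small $\delta$, the sum of the points below $\delta$ has mean less than $\eps/2$, and, independently, there is no other point with positive probability. Finally,
$$
-\log\dE e^{-\sum_j\xi_j/t}\leq\int\min(t,x)\,d\Pi\underset{t\to0}{\longrightarrow}0.\qedhere
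$$
\end{proof}

\subsubsection*{The limit does not determine the shape}

The following example, which is not used in the proofs, shows that $\cL$ is not injective. Consider on $[0,\infty)$ the law
$$
\chi=\frac12\delta_0+\frac{dx}{2\pi\sqrt x(1+x)}.
$$
Its density is completely monotone. By the Goldie--Steutel theorem $\chi$ is infinitely divisible, hence compound Poisson with a L\'evy measure $\lambda$ of mass $\log2<1$. Suppose that each row of $\bA$ has a single entry, uniformly placed, whose square has law $\lambda+(1-\log2)\delta_0$. Then $\bA^\top\bA$ is diagonal and its spectral distribution tends to $\chi$.

On the other hand, the $S$--transform of $\chi$ is
$$
\frac{-u(1+u)}{(u+1/2)^2}=\frac1{1+u}\cdot(-u)\cdot\Big(\frac{1+u}{u+1/2}\Big)^2,
$$
an instance of an identity of Arizmendi and Hasebe \cite{AH}. The factors are the $S$--transforms of the Marchenko--Pastur law, of its image by $x\mapsto1/x$, and of two Bernoulli laws. So $\chi$ is the free multiplicative convolution of the Marchenko--Pastur law with some law $\omega$. It is thus also the limit for rows $\sqrt{r/n}\,G$, with $G$ standard Gaussian and $r\sim\omega$ independent. The limiting shapes satisfy $x_1=r$ in the first model and $x_1=0$ in the second.

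\section{Proof of theorem \ref{th:iid}}
\label{se:iid}

Let $Y=(X_1,\ldots,X_n)$ be a row of $\bX$, with mean $\bar X$. For every $K$,
$$
|\bar X|\leq K+\Big(\frac1n\sum_jX_j^2\Big)^{1/2}\Big(\frac1n\,\mathrm{Card}\{j:|X_j|>K\}\Big)^{1/2}.
$$
If $\dE[X^2]=\infty$, it follows that $\NRM{Y-Y^\circ}_2=o(\NRM{Y}_2)$ almost surely. In that case, under any scaling, the shapes of $Y$ and $Y^\circ$ are tight simultaneously and have the same limits.

\subsubsection*{Sufficiency}

If $\dE[X^2]<\infty$, then $\theta(Y^\circ/c_n)\to(1,0,\ldots)$ by the law of large numbers and because $\max_j|X_j|=o(\sqrt n)$. The same holds in the rest of $(R_2)$, by lemma \ref{le:stab} applied to $X^2$. If $\alpha<2$, Karamata's theorem shows that lemma \ref{le:array} applies to $Z_n=X^2/c_n^2$ along the whole sequence, with $d=0$ and $\Pi((x^2,\infty])=x^{-\alpha}$. In each case lemma \ref{le:rows} gives the convergence and defines $\cH_\alpha$. The tail of $\cH_\alpha$ is computed in \eqref{eq:tail} below.

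\subsubsection*{Necessity}

Assume that $\dE\nu_{\bX/c_n'}\to\nu\neq\delta_0$. We may suppose that $\dE[X^2]=\infty$, since otherwise $(R_2)$ holds. By lemma \ref{le:rows}(b), $\sum_jX_j^2/c_n'^2$ is tight. Every subsequence thus has a further subsequence along which lemma \ref{le:array} applies to $Z_n=X^2/c_n'^2$, with $\Pi(\{\infty\})=0$. We work along such a subsequence.

For $0<t\leq1$, let $m=\lfloor tn\rfloor$ and let $\bA$ be the upper left $m\times m$ corner of $\bX/c_n'$. By lemma \ref{le:rows}(a), $\dE\nu_\bA$ tends to the image $\nu_t$ by $\cL$ of the law of $\theta_t$. Since $\nu_1=\nu\neq\delta_0$, we have $(d,\Pi)\neq(0,0)$, and hence $\nu_t\neq\delta_0$. But our assumption also applies in dimension $m$. By the convergence of types,
\begin{equation}\label{eq:selfsim}
\nu_t=\sigma_t\cdot\nu\quad\text{for some }\sigma_t\in(0,\infty).
\end{equation}

Suppose that $d>0$ for one of the subsequences. By the continuity of $\cL$, we have $t^{-1/2}\cdot\nu_t\to\cQ_{\sqrt d}$ as $t\to0$. With \eqref{eq:selfsim}, this gives $\nu=\cQ_\sigma$ for some $\sigma$. By lemma \ref{le:rows}(d), $\sum_jX_j^2/c_n'^2\to\sigma^2$ in probability along the whole sequence, and lemma \ref{le:stab} gives $(R_2)$.

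Otherwise, $d=0$ and $\Pi\neq0$ for all the subsequences. Set $G(x)=\Pi((x^2,\infty))$. We claim that at every continuity point $x>0$ of $G$,
\begin{equation}\label{eq:smalltime}
\lim_{t\to0}t^{-1}\nu_t((x,\infty))=G(x).
\end{equation}
Let $0<\eps<x/2$, and let $\delta<x-2\eps$ be a continuity point of $G$. Call an entry of $\bA$ \emph{large} if its modulus exceeds $\delta$. Write $\bA=\bA'+\bA''+\bA'''$, where $\bA'$ contains the large entries which are the only large ones in their row and in their column, $\bA''$ the other large entries, and $\bA'''$ the rest. Let $H$ be the number of non--zero entries of $\bA''$. Since $m\dP(|X|>\delta c_n')\to tG(\delta)$ and $d=0$,
$$
\limsup\frac{\dE H}m\leq2t^2G(\delta)^2
\quad\text{and}\quad
\lim\frac{\dE\NRM{\bA'''}_{\mathrm{HS}}^2}m=t\int_{(0,\delta^2]}u\,\Pi(du).
$$
The non--zero singular values of $\bA'$ are the moduli of its non--zero entries. Hence, for $y\geq\delta$, the number $N_{\bA'+\bA''}(y)$ differs by at most $2H$ from the number of entries of $\bA$ of modulus larger than $y$. Moreover,
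\begin{align*}
N_\bA(x)&\leq N_{\bA'+\bA''}(x-\eps)+N_{\bA'''}(\eps),\\
N_\bA(x+\eps)&\geq N_{\bA'+\bA''}(x+2\eps)-N_{\bA'''}(\eps).
\end{align*}
Taking expectations and letting $n\to\infty$, we obtain
$$
G(x+2\eps)-\Delta\leq t^{-1}\nu_t((x,\infty))\leq G(x-2\eps)+\Delta,
$$
where $\Delta=4tG(\delta)^2+\eps^{-2}\int_{(0,\delta^2]}u\,\Pi(du)$. We get \eqref{eq:smalltime} by letting $t\to0$, then $\delta\to0$, and then $\eps\to0$.

By \eqref{eq:selfsim} and \eqref{eq:smalltime}, $k\,\nu((x/\sigma_{1/k},\infty))\to G(x)$ as $k\to\infty$. In other words, the maximum of $k$ independent variables of law $\nu$, multiplied by $\sigma_{1/k}$, converges to the law on $[0,\infty)$ with distribution function $e^{-G}$. This law is non--degenerate, and the left endpoint of its support is $0$. Among the three extreme value types, only the Fr\'echet type has a finite left endpoint. Therefore $G(x)=Cx^{-\alpha}$ with $C,\alpha>0$, and $\alpha<2$ because $\int\min(u,1)\,\Pi(du)<\infty$.

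Now $\theta_t$ has the law of $t^{2/\alpha}\theta_1$. Thus $\nu_t=t^{1/\alpha}\cdot\nu$, and \eqref{eq:smalltime} becomes
\begin{equation}\label{eq:tail}
\nu((x,\infty))\sim Cx^{-\alpha}\quad\text{as }x\to\infty.
\end{equation}
So $C$ and $\alpha$ are determined by $\nu$ and do not depend on the subsequence. Consequently $n\dP(|X|>xc'_n)\to Cx^{-\alpha}$ along the whole sequence, for every $x>0$. By Gnedenko's description of the Fr\'echet domain of attraction, $(R_\alpha)$ holds.\qed

\section{Proof of theorem \ref{th:main}}
\label{se:main}

Let $\Sigma_n=X_1+\cdots+X_n$, and let $W_n=(X_1,\ldots,X_n)/\Sigma_n$ be a row of $\bM$, with the usual convention on the event $\{\Sigma_n=0\}$, whose probability is exponentially small.

\subsubsection*{Convergence}

We check that under $(R_\alpha)$, the law of $\theta(a_nW_n^\circ)$ tends to a law $\varpi_\alpha$ which depends only on $\alpha$. Part (i) then follows from lemma \ref{le:rows}(a), with $\cS_\alpha=\cL(\varpi_\alpha)$.

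If $\alpha\geq1$, then $\Sigma_n/b_n\to1$ in probability by lemma \ref{le:stab}. The limiting shape is the one found in section \ref{se:iid}, and $\cS_\alpha=\cH_\alpha$.

If $0<\alpha<1$, lemma \ref{le:array} applies to $X/c_n$ with $d=0$ and $\Pi((x,\infty])=x^{-\alpha}$. The ranked coordinates of $W_n$ converge to the Poisson--Dirichlet weights $\zeta_j=\xi_j/\sum_l\xi_l$. The $j$-th largest coordinate is at most $1/j$, so $\varpi_\alpha$ is the law of $(\sum_j\zeta_j^2,\zeta_1^2,\zeta_2^2,\ldots)$.

If $\alpha=0$, a theorem of Darling \cite{D} states that $\NRM{W_n}_\infty\to1$ in probability. So $\varpi_0$ is the Dirac mass at $(1,1,0,\ldots)$. This is also the limiting shape for the $0$--$1$ matrix $\bF$ of a uniform random map of $\{1,\ldots,n\}$. The matrix $\bF^\top\bF$ is diagonal with $\mathrm{Binomial}(n,1/n)$ entries, which identifies $\cS_0$.

\subsubsection*{The converse for spread rows}

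Assume now that $\dE\nu_{a'_n\bM}\to\nu\neq\delta_0$. It suffices to prove that some $(R_\alpha)$ holds, since the rest of (ii) follows from (i) and the convergence of types. By lemma \ref{le:rows}, the laws $\pi_n$ of $\theta(a_n'W_n^\circ)$ are tight, and all their limit points $\pi$ satisfy $\cL(\pi)=\nu$. Set
$$
\tau_n=\dE\NRM{W_n}_2^2,
\quad\text{and note that}\quad
\NRM{W_n}_\infty^2\leq\NRM{W_n}_2^2\leq\NRM{W_n}_\infty\leq1.
$$
If $\tau_n\to0$, lemma \ref{le:stab} provides constants $b_n$ such that $\Sigma_n/b_n\to1$ in probability. The centered rows of $a'_n\bX/b_n$ and of $a'_n\bM$ then have the same limiting shapes. Thus $\dE\nu_{a'_n\bX/b_n}\to\nu$, and theorem \ref{th:iid} applies.

\subsubsection*{The converse for localized rows}

It remains to treat the case $\limsup\tau_n>0$. Let $B_k$ be the number of partitions of $\{1,\ldots,k\}$, and define
$$
\kappa=\kappa(\nu)=\limsup_{k\to\infty}\big(M_k(\nu)/B_k\big)^{1/(2k)}.
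$$
We will see that $\kappa$ is the unknown scale.

\emph{Step 1: $\kappa\leq\liminf a'_n$.} Denoting by $\bM_i$ the rows of $\bM$, we have
$$
M_k(\dE\nu_\bM)=\frac1n\sum_{i_1,\ldots,i_k}\dE\big[\langle\bM_{i_1},\bM_{i_2}\rangle\cdots\langle\bM_{i_k},\bM_{i_1}\rangle\big].
$$
In a term with $b$ distinct indices, the factors define a connected graph on these indices. Keep the factors of a spanning tree, and bound the others by $1$. We have $\dE\langle\bM_i,y\rangle=1/n$ for every probability vector $y$. Integrating the leaves one after another, we find that the term is at most $n^{1-b}$. Hence $M_k(\dE\nu_\bM)\leq B_k$ for all $n$ and $k$, and Fatou's lemma concludes.

\emph{Step 2: for every $v>\kappa$, we have $\dP(a_n'\NRM{W_n^\circ}_\infty\geq v)\to0$.} Otherwise, some limit point $\pi$ satisfies $q=\pi(x_1\geq v^2)>0$. In \eqref{eq:moments}, keep only the terms in which $\rho'$ has one block. Their graph is a star, hence a tree, whatever $\rho$ is. By Jensen's inequality,
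$$
M_k(\nu)\geq\sum_\rho\prod_{\beta\in\rho}\int p_{|\beta|}\,d\pi
\geq v^{2k}\sum_\rho q^{|\rho|}\geq v^{2k}B_k\,q^{e_k}.
$$
Here $e_k=B_{k+1}/B_k-1\sim k/\log k$ is the mean number of blocks of a partition. Since $e_k=o(k)$, we get $\kappa\geq v$, a contradiction.

\emph{Step 3: every positive limit point $\tau$ of $(\tau_n)$ equals $M_1(\nu)/\kappa^2$.} We work along a subsequence such that $\tau_n\to\tau$. With $c=\tau/6$, we have $\dP(\NRM{W_n}_2^2\geq c)\geq2c$ for large $n$. Since $(\pi_n)$ is tight, $a'_n$ is bounded, and we may assume that $a_n'\to a$. The shapes are then bounded, so that $M_1(\nu)=a^2\tau$. By step 1 we have $\kappa\leq a<\infty$, and we must show that $a\leq\kappa$.

Choose $\ell_n>0$ such that $\dP(X>\ell_n)\leq c/n\leq\dP(X\geq\ell_n)$. With probability at least $c$ we have both $\NRM{W_n}_\infty\geq c$ and $\max_jX_j\leq\ell_n$, and then $\Sigma_n\leq\ell_n/c$. After a further extraction, lemma \ref{le:array} applies to $Z_n=X/\ell_n$, with some $(d,\Pi)$.

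Let $m=\lfloor tn\rfloor$ with $0<t\leq1$, and let $0<\eps<1$. The events $\{X_j\geq\ell_n,\ \Sigma_m-X_j\leq\eps\ell_n\}$, $j\leq m$, are disjoint, and thus
$$
\dP\Big(\NRM{W_m}_\infty\geq\frac1{1+\eps}\Big)\geq\frac{cm}n\,\dP(\Sigma_m\leq\eps\ell_n).
$$
By step 2 in dimension $m$, we obtain the implication
\begin{equation}\label{eq:imp}
\liminf\dP(\Sigma_m\leq\eps\ell_n)>0
\quad\Longrightarrow\quad
\limsup a_m'\leq(1+\eps)\kappa.
\end{equation}
If $d=0$, lemma \ref{le:array} shows that the premise holds for $t=1$ and every $\eps$. This gives $a\leq\kappa$.

The case $d>0$ cannot occur. Indeed $\theta_t/t\to(d,0,\ldots)$, so the premise of \eqref{eq:imp} holds for $\eps=1/2$ and all small $t$. Applying Fatou's lemma to a limit point of $(\pi_m)$, we get
$$
0<M_1(\nu)\leq\limsup a_m'^2\tau_m\leq\tfrac94\kappa^2\limsup\dE\NRM{W_m}_\infty.
$$
But if $d>0$, the convergence of $\theta_t/t$ says that the maximum is negligible compared with the sum as $t\to0$. The right hand side then tends to $0$ with $t$, a contradiction.

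\emph{Step 4: $(\tau_n)$ converges.} If $\Sigma_n>0$, then $W_{n+1}=((1-w)W_n,w)$, where $w$ is the last coordinate of $W_{n+1}$. The squared norms of $W_n$ and $W_{n+1}$ then differ by at most $2w$, and $\dE w=1/(n+1)$. So $\tau_{n+1}-\tau_n\to0$, and the limit points of $(\tau_n)$ form an interval. This interval contains exactly one positive number by step 3. Thus
\begin{equation}\label{eq:index}
\tau_n\longrightarrow1-\alpha:=M_1(\nu)/\kappa(\nu)^2\in(0,1].
\end{equation}

\emph{Step 5: \eqref{eq:index} implies $(R_\alpha)$.} This is the theorem of \cite{FJT}, see also \cite{MZ}. We include a short proof which allows an atom at $0$. The function $\phi(s)=-\log\dE e^{-sX}$ is increasing and concave, so the formula $h(\phi(s))=\phi(s)-s\phi'(s)$ defines a non--negative non--decreasing function $h$. Writing $\Sigma_n^{-2}=\int_0^\infty se^{-s\Sigma_n}ds$, we get
$$
1-\tau_n=n(n-1)\int_0^\infty s\phi'(s)^2e^{-n\phi(s)}\,ds+o(1).
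$$
After the change of variable $y=\phi(s)$, this reads
$$
\tau_n=n(n-1)\int_0^{\phi(\infty)}h(y)e^{-ny}\,dy+o(1).
$$
Karamata's Tauberian theorem and the monotone density theorem give $h(y)\sim(1-\alpha)y$ as $y\to0$, that is, $s\phi'(s)/\phi(s)\to\alpha$ as $s\to0$. So $1-\dE e^{-sX}\sim\phi(s)$ varies regularly at $0$ with index $\alpha\in[0,1)$. This is equivalent to $(R_\alpha)$ by \cite[cor.~8.1.7]{BGT}, and (ii) is proved.

\subsubsection*{The limits are distinct}

For $\alpha<1$, steps 3--5 with $a'_n=1$ give $\kappa(\cS_\alpha)=1$ and $M_1(\cS_\alpha)=1-\alpha$. The ratio $M_1/\kappa^2$ is invariant by dilation, and it separates these laws. For $1\leq\alpha<2$ we have $\kappa(\cS_\alpha)=\infty$, and the tail determines $\alpha$. Finally $\kappa(\cS_2)=0$.\qed

\section{Proof of theorem \ref{th:eig}}
\label{se:eig}

We use Girko's Hermitization in the form of \cite[lem.~A.2]{BCC}. Suppose that for almost every $z\in\dC$, almost surely, $\nu_{a_n\bM-z\bI}$ tends to a deterministic law $\nu_z$, and that $\log$ is uniformly integrable for this sequence. Then $\mu_{a_n\bM}$ tends almost surely to the law $\mu$ characterized by $\int\log|z-\lambda|\,d\mu(\lambda)=\int\log s\,d\nu_z(s)$ for almost every $z$.

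By section \ref{se:main}, the first assumption holds with $\nu_z=\cL_z(\varpi_\alpha)$, which depends only on $\alpha$ and $z$. For $\alpha\geq1$ it is also the limit of $\nu_{\bX/c_n-z\bI}$ for every law satisfying $(R_\alpha)$, and this identifies $\cE_\alpha$ as stated. It remains to prove uniform integrability when $\alpha>0$. The case $\alpha=0$ is treated directly at the end.

Let $\alpha>0$, fix $z\neq1$, and set $\bA=a_n\bM-z\bI$, with rows $\bA_i$. The constants $c,C>0$ may depend on $z$ and on the law of $X$, and $n$ is large. We show that almost surely, for $n$ large enough,
\begin{gather}
\int s^{1/20}\,d\nu_\bA(s)\leq C,\label{eq:large}\\
\nu_\bA([0,\eta])\leq C\eta^{\alpha/16}\quad\text{for all }\eta\in[1/n,1],\label{eq:mid}\\
s_n(\bA)\geq\exp(-C\log^2n).\label{eq:least}
\end{gather}
These bounds give uniform integrability, since the singular values below $1/n$ contribute $O(n^{-\alpha/16}\log^2n)$ to $\int|\log s|\,d\nu_\bA$.

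Set $b_n=c_n$ if $\alpha<1$, so that $a_n=b_n/c_n$ in all cases. By Karamata's theorem,
$$
U(x)=\dE\min(X/x,1)\quad\text{and}\quad V(x)=\dE\min(X^2/x^2,1)
$$
vary regularly with indices $-\min(\alpha,1)$ and $-\alpha$. Moreover $nU(b_n)\asymp nV(c_n)\asymp1$, $\mathrm{Var}(X\mid X\leq x)\asymp x^2V(x)$, and $c_n\geq c\sqrt n$. If $\alpha\geq1$ then $a_n\to\infty$, because $\NRM{W_n}_2\to0$ in probability while $\varpi_\alpha$ is not concentrated at $0$.

\subsubsection*{Large singular values}

We have $\sum_ks_k(\bA)^p\leq\sum_i\NRM{\bA_i}_2^p$ for $0<p\leq2$. This gives \eqref{eq:large} if $\alpha<1$. If $\alpha\geq1$ and $1\leq\lambda\leq a_n$, Potter's bounds give
\begin{gather*}
\dP\Big(\sum_jX_j^2>\lambda^2c_n^2\Big)\leq nV(\lambda c_n)\leq C\lambda^{-1/2},\\
\dP(\Sigma_n\leq b_n/\lambda)\leq e^{1-nU(b_n/\lambda)/2}\leq e^{1-c\sqrt\lambda}.
\end{gather*}
Since $\NRM{W_n}_2\leq1$, we get $\dP(a_n\NRM{W_n}_2>\lambda^2)\leq C\lambda^{-1/2}$ for all $\lambda\geq1$. The independent variables $\NRM{\bA_i}_2^{1/20}$ thus have bounded fourth moments. Their average deviates from its mean by more than $1$ with probability $O(n^{-2})$, and \eqref{eq:large} follows.

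\subsubsection*{Small singular values}

Let $\eta\in[1/n,1]$, $\gamma=\eta^{\alpha/16}\geq n^{-1/8}$, and $T=\eta^{1/4}c_n\geq cn^{1/4}$. We claim that for every deterministic orthogonal projection $\bP$ of $\dC^n$ of rank at least $\gamma n$,
\begin{equation}\label{eq:dist}
\dP(\NRM{\bA_i\bP}_2^2\leq c\eta)\leq C\gamma.
\end{equation}
We have $c\gamma^{-2}\leq nV(T)\leq C\sqrt n$, by Potter's bounds and because $x^2V(x)$ is non--decreasing. By Markov's inequality, the set $J=\{j:X_{i,j}>T\}$ has at most $\gamma n/4$ elements with probability at least $1-C\gamma$. Condition on such a set $J$. Let $\bP'$ be the projection on the vectors of the range of $\bP$ which have zero sum and vanish on $J\cup\{i\}$. Its rank is $h\geq\gamma n/2$.

If $S_i>0$, then $\bA_i\bP'=(a_n/S_i)\,\xi\bP'$, where $\xi$ vanishes on $J$ and has elsewhere i.i.d.\ centered coordinates, bounded by $T$, of variance $v\asymp T^2V(T)$. The variable $\NRM{\xi\bP'}_2^2$ has mean $vh\geq cT^2/\gamma$ and variance at most $3T^2vh$. By Chebyshev's inequality, it exceeds $cT^2$ with probability at least $1-C\gamma$. Finally, $\dP(S_i>\eta^{-1/4}b_n)\leq nU(\eta^{-1/4}b_n)\leq C\gamma$, and $\dP(S_i=0)$ is exponentially small. This proves \eqref{eq:dist}.

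Let $N=n\nu_\bA([0,\eta])$. Let $\bA_{(i)}$ be $\bA$ with row $i$ removed, and let $\bP_i$ be the spectral projection of $\bA_{(i)}^*\bA_{(i)}$ on $[0,\eta^2]$. It is independent of $\bA_i$ and has rank at least $N$. By the Schur complement formula,
\begin{align*}
\frac N2\leq\eta^2\Tr(\bA\bA^*+\eta^2\bI)^{-1}
&=\sum_i\frac1{1+\bA_i(\bA_{(i)}^*\bA_{(i)}+\eta^2\bI)^{-1}\bA_i^*}\\
&\leq\sum_i\frac1{1+\NRM{\bA_i\bP_i}_2^2/(2\eta^2)}.
\end{align*}
If $N\geq\gamma n$, every $\bP_i$ has rank at least $\gamma n$. So \eqref{eq:dist} gives $\dE N\leq\gamma n+Cn(\gamma+\eta)\leq C\gamma n$. We obtain \eqref{eq:mid} by applying \eqref{eq:conc} with $t=n^{-1/3}$ to the dyadic values of $\eta$.

\subsubsection*{The smallest singular value}

We rely on the following theorem of Hal\'asz \cite{H}. If $v_1,\ldots,v_k$ are real numbers at mutual distances at least $1$, then the sum $\sum_j\pm v_j$ with independent fair signs falls in a given unit interval with probability $O(k^{-3/2})$.

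\begin{lem}[Small balls]\label{le:ball}
For $v\in\dC^n$ and $\delta>0$, let $Q=\sup_{y\in\dC}\dP(|\sum_jX_jv_j-y|\leq\delta n^{-3})$. There exist $q<1$ and $C$, depending only on the law of $X$, such that for large $n$:
\begin{enumerate}
\item[(a)] if $g\geq1$ coordinates of $v$ have modulus at least $\delta$, then $Q\leq\min(q,Cg^{-1/2})$;
\item[(b)] if $k$ coordinates of $v$ are at mutual distances at least $\delta$, then $Q\leq Ck^{-3/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
After a uniform random rotation of $\dC$, with positive probability, each of the numbers $v_j$ and $v_j-v_l$ has a real part of modulus at least $n^{-2}$ times its own. We may thus assume that $v$ is real, that $\delta=1$, and that the radius of the ball is $1/n$. Since $\sup_y\dP(|X-y|\leq1/n)\leq q<1$ for large $n$, part (a) follows by conditioning and from the Kolmogorov--Rogozin inequality \cite{P}.

For (b), keep only the $k$ separated coordinates. Choose $c_0>0$ such that $2p=\dP(|X_1-X_2|\geq c_0)>0$, and let $\xi$ be $|X_1-X_2|$ conditioned on this event. Then $|\dE e^{\mathrm itX}|\leq\exp(-p\,\dE[1-\cos(t\xi)])$. Esseen's inequality \cite{P} and Jensen's inequality give
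$$
Q\leq C\,\dE\int_{-1}^1\exp\Big(-p\sum_j(1-\cos(t\xi v_j))\Big)dt.
$$
For fixed $\xi$, the integrand is the characteristic function of $Z=\xi\sum_jv_jZ_j$, where the $Z_j$ are independent sums of a $\mathrm{Poisson}(p)$ number of fair signs. It is positive, so the integral is at most $C\dE e^{-Z^2/2}\leq C\sup_y\dP(|Z-y|\leq1)$. With probability at least $1-e^{-ck}$, at least $ck$ of the Poisson numbers are non--zero. Apply the theorem of Hal\'asz to the first sign of each of these sums.
\end{proof}

To prove \eqref{eq:least}, we follow the scheme of Rudelson and Vershynin \cite{RV}, which reduces the problem to the distance of one row to the others. As in \cite{TV}, the bad normal vectors are excluded by counting.

Since $\dE[X^{\alpha/2}]<\infty$, there is $D\geq1$ such that the event $\Omega_n=\{1\leq S_i\leq n^D\text{ for all }i\}$ fails with probability $O(n^{-2})$. Let $w=z/a_n$, so that $|w|$ and $|1-w|^{-1}$ are bounded, and let $\bB=\bX-w\,\mathrm{diag}(S_1,\ldots,S_n)$. Then
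\begin{equation}\label{eq:Bv}
(\bB v)_i=\sum_jX_{i,j}(v_j-wv_i).
\end{equation}
On $\Omega_n$ we have $s_n(\bA)\geq n^{-D}s_n(\bB)$, and the rows of $\bB$ have $\NRM{\cdot}_1$--norm at most $Cn^D$. Set $R=n^{D+5}$, $L=\lceil2\log_2n\rceil+1$, and $\delta_*=R^{-L-1}$.

\emph{Normal vectors.} For $v\in\dC^n$, let $k_v(\delta)$ be the largest number of coordinates at mutual distances at least $\delta$, and let $g_v(\delta)=\min_y\mathrm{Card}\{j:|v_j-y|\geq\delta\}$. Call a unit vector $v$ \emph{bad} if $(\bB v)_i=0$ for all $i\geq2$ and $k_v(\delta_*)\leq n^{0.9}$. We claim that
\begin{equation}\label{eq:bad}
\dP(\Omega_n\text{ holds and a bad vector exists})\leq e^{-cn}.
\end{equation}
On $\Omega_n$, a bad $v$ has $g_v(1/R)\geq1$. Otherwise all its coordinates are within $1/R$ of some $y$ with $|y|\geq1/(2\sqrt n)$, and $|(\bB v)_2|\geq|y||1-w|S_2-Cn^D/R>0$. So $l\mapsto k_v(R^{-l})g_v(R^{-l})$ is a product of two non--decreasing functions with values in $[1,n]$. For some $l\leq L$, it grows by a factor at most $2$ from $l$ to $l+1$. Hence $v$ belongs to one of the $O(n^2\log n)$ deterministic sets
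$$
\cV=\{v:\NRM{v}_2=1,\ k_v(\delta)=k,\ g_v(\delta)=g,\ k_v(\delta/R)\leq2k,\ g_v(\delta/R)\leq2g\},
$$
where $\delta=R^{-l}$, $1\leq l\leq L$, $1\leq k\leq n^{0.9}$, and $1\leq g\leq n$.

Each $v\in\cV$ is within $\NRM{\cdot}_\infty$--distance $2\delta/R$ of a vector which takes at most $3k$ values, all on the square grid of mesh $\delta/R$, and which is constant outside at most $2g$ coordinates. There are at most $(CR/\delta)^{6k}=e^{o(n)}$ choices for the values. So $\cV$ contains a $4\delta/R$--net of itself of cardinality at most $e^{o(n)}(3k)^n$, and at most $e^{o(n)}$ if $g\leq n^{0.9}$.

If $\Omega_n$ holds and $\cV$ contains a bad vector, then some $v'$ in the net satisfies $|(\bB v')_i|\leq Cn^D\delta/R\leq\delta n^{-3}$ for all $i\geq2$. For a fixed $v'$ these $n-1$ events are independent. By \eqref{eq:Bv} and lemma \ref{le:ball}, each has probability at most
$$
\min(q,Cg^{-1/2},Ck^{-3/2})\leq\min(q,Cg^{-1/6}k^{-1}).
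$$
The union bound over the net gives $e^{o(n)}q^{n-1}$ if $g\leq n^{0.9}$, and $e^{o(n)}(Cn^{-0.15})^{n-1}$ otherwise. This proves \eqref{eq:bad}.

Let $\mathrm{dist}_i$ be the distance of row $i$ of $\bB$ to the span of the others. Choose, as a function of the rows $2,\ldots,n$, a unit vector $v$ such that $(\bB v)_i=0$ for $i\geq2$. Then $\mathrm{dist}_1\geq|(\bB v)_1|$. By \eqref{eq:bad}, lemma \ref{le:ball}(b), and symmetry,
\begin{equation}\label{eq:onerow}
\dP(\Omega_n\cap\{\mathrm{dist}_i\leq\delta_*n^{-3}\})\leq Cn^{-1.35}\quad\text{for every }i.
\end{equation}

\emph{Sparse vectors and conclusion.} Let $u$ be a fixed unit row vector with at most $n^{0.9}$ non--zero coordinates. For $j$ outside its support, the variables $(u\bB)_j=\sum_iu_iX_{i,j}$ are independent. Lemma \ref{le:ball}(a) with $\delta=n^{-1/2}$ gives $\dP(\NRM{u\bB}_2\leq n^{-7/2})\leq q^{n/2}$. These vectors $u$ have a Euclidean $R^{-2}$--net of cardinality $e^{o(n)}$, and $s_1(\bB)\leq R$ on $\Omega_n$. So on $\Omega_n$, outside an event of probability $e^{-cn}$, they all satisfy $\NRM{u\bB}_2\geq n^{-4}$. Every unit vector $u$ with at most $n^{0.9}$ coordinates of modulus at least $R^{-2}$ is within $2\sqrt nR^{-2}$ of one of them, and then satisfies $\NRM{u\bB}_2\geq n^{-5}$.

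Suppose that this property holds and that $s_n(\bB)\leq\delta_*n^{-3}R^{-2}$. A corresponding left singular vector $u$ has more than $n^{0.9}$ coordinates with $|u_i|\geq R^{-2}$. For each of them, $\mathrm{dist}_i\leq\NRM{u\bB}_2/|u_i|\leq\delta_*n^{-3}$. By \eqref{eq:onerow} and Markov's inequality,
$$
\dP(s_n(\bB)\leq\delta_*n^{-3}R^{-2})\leq\dP(\Omega_n^c)+e^{-cn}+Cn^{-1.25}.
$$
This is summable, and \eqref{eq:least} follows.

\subsubsection*{Slowly varying tails}

Let $\alpha=0$. Let $f(i)$ be the position of the largest entry of row $i$, ties being broken uniformly, and let $\bF$ be the matrix of $f$. By exchangeability, $f$ is a uniform random map, independent of the variables $\eps_i=1-\bM_{i,f(i)}$. By Darling's theorem, $\dE\eps_1\to0$. For fixed $k$, the matrix $\bM^k$ is Markov and $(\bM^k)_{i,f^k(i)}\geq1-\sum_{l<k}\eps_{f^l(i)}$. Therefore
$$
\dE\NRM{\bM^k-\bF^k}_{\mathrm{HS}}^2\leq2kn\,\dE\eps_1=o(n).
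$$
The rank of $\bF^k$ is the size of the image of $f^k$. Its mean is equivalent to $\gamma_kn$, where $\gamma_0=1$ and $\gamma_{k+1}=1-e^{-\gamma_k}$, see \cite{FO}. Note that $\gamma_k\to0$. Changing one row of $\bM$ changes $\bM^k$ by a matrix of rank at most $k$, so $N_{\bM^k}$ concentrates as in \eqref{eq:conc}. Hence, almost surely, $\limsup N_{\bM^k}(\delta)/n\leq\gamma_k$ for all $k$ and all $\delta>0$.

Let $\eps\in(0,1)$, and suppose that for infinitely many $n$, at least $m=\lceil\eps n\rceil$ eigenvalues of $\bM$ have modulus at least $\eps$. Take $k$ such that $\gamma_k<\eps/2$, and $\delta<1$. Weyl's inequality and $\NRM{\bM^k}_{\mathrm{HS}}^2\leq n$ give, for infinitely many $n$,
$$
\eps^{km}\leq\prod_{i\leq m}s_i(\bM^k)\leq\delta^{m/2}\prod_{i\leq n}\max(s_i(\bM^k),1)\leq\delta^{m/2}e^{n}.
$$
This is false for small $\delta$. Thus $\mu_\bM\to\delta_0$ almost surely.\qed

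\end{document}
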